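# The Price of Kernel Geometry in Meta-Distribution Support Learning: Sharp Rates over All Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

An uncertainty set for an unobserved target distribution can be learned from related sources either as a Wasserstein ball or as a ball of kernel mean embeddings. We determine how much the second choice loses when the best of all kernels is used, including kernels tuned to the meta-distribution itself. Suppose the observation space is $[0,1]^d$ and the meta-distribution lies in a $p$-Wasserstein ball of small radius $R$. In the worst case, the smallest $p$-Wasserstein diameter of a kernel ball with prescribed coverage has order $R^\theta$, where
$$\theta=\min\Big\{\frac{2p}{d+p},\ \frac{2p+d}{2(d+p)},\ \frac{2(d+p)}{p(d+2)}\Big\}<1 .$$
Our bounds agree up to constants when $d\ne2p$ and up to logarithms when $d=2p$. The lower bound extends to intersections of any fixed number of kernel balls. The upper bound is attained by a finite-rank kernel built from the center of the Wasserstein ball, and no kernel chosen before the sources are seen attains its exponent. We also find, up to logarithms, the worst-case regret of the induced robust decisions for losses of Hölder smoothness $s\ge1$ that are revealed after the set is learned. A learned kernel matches the Wasserstein rate, up to logarithms, exactly when $s\ge\max\{\frac12+\frac d{2p},\,1+\frac dp-\frac d2\}$.

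## 1 Introduction

Consider a decision $x\in\mathcal X$ whose cost $f(x,\xi)$ depends on a random vector $\xi\in\Xi$. When the law of $\xi$ is uncertain, distributionally robust optimization solves
$$\min_{x\in\mathcal X}\ \sup_{\mathbb P\in\mathcal U}\ \mathbb E_{\xi\sim\mathbb P}\{f(x,\xi)\}\tag{1.1}$$
for a set $\mathcal U$ of plausible laws. In robust out-of-distribution stochastic optimization (RooDSO), no data from the target law exist. The target and several observed sources are modeled as independent draws from a meta-distribution $\Psi$, and $\mathcal U$ is learned so that its coverage $\Psi(\mathcal U)$ is high.

Two geometries have been proposed for this task. Li et al. (2026) enclose the kernel mean embeddings of the sources in a Hilbert-space ball. Han (2026) encloses the sources in a Wasserstein ball, a method called meta-distribution support learning (MDSL). He motivates the change by an example on the real line in which a Gaussian-kernel ball has infinite worst-case quadratic cost, and he leaves the effect of other kernels open.

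That example does not decide between the geometries, because adding the feature $\xi^2$ to the kernel makes its cost finite. A suitable kernel can even reproduce a Wasserstein ball exactly: the $p$-Wasserstein ball around $\delta_z$ is a kernel ball for the single feature $\|\xi-z\|^p$. Since kernels can be learned from data, a fair comparison must optimize over all of them.

**Problem 1.** *Suppose that $\Psi$ is concentrated on a Wasserstein ball of radius $R$. Choose a kernel, a center and a radius with full knowledge of $\Psi$, subject to a coverage requirement. How small can the resulting set be made, and how good are the decisions that it induces through (1.1)?*

### Related Work

**Kernel uncertainty sets.** Balls in the maximum mean discrepancy (MMD) were used for robust optimization by Staib and Jegelka (2019) and Zhu et al. (2021). Muandet and Schölkopf (2013) used kernel embeddings to describe collections of distributions. Han et al. (2021) learn the kernel of an uncertainty set in the observation space.

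**Comparing a given kernel with Wasserstein distances.** The closest results are inequalities of the form $\mathcal W_p\le C\,\mathrm{MMD}^{\delta}$. Vayer and Gribonval (2023) study them systematically. They also obtain restrictions such as $\delta\le2/d$ by comparing the convergence of empirical measures in the two metrics. Further comparisons for explicit kernels appear in Modeste and Dombry (2024), Letrouit and Mérigot (2026) and Pegoraro (2026). The constants in such inequalities depend on the kernel, so they do not limit a kernel that is retuned for each $\Psi$ and $R$. Around a reference measure with a density bounded above and below, Wasserstein distances can be compared with negative Sobolev and Besov norms (Peyre, 2018; Niles-Weed and Berthet, 2022). Problem 1 allows arbitrary centers and sources, including discrete ones.

**Approximation by ellipsoids.** Problem 1 is a version of the question of John (1948), in which the ellipsoid is cut by the set of probability measures. Our lower bounds start from the classical argument of averaging over signs in a Hilbert space. Our upper bound draws on dyadic transport estimates (Fournier and Guillin, 2015), the regularization of Lasry and Lions (1986), and a change of density in the spirit of Lewis (1978). One of its weights is a variant of the distance to a measure (Chazal et al., 2011).

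### Contributions

All rates below are worst-case rates on $[0,1]^d$ as $R\to0$.

1. **A limitation shared by all kernels.** For every $d$ and $p$, some meta-distribution of Wasserstein radius $R$ forces every covering kernel ball to have a diameter polynomially larger than $R$. Unbounded kernels, learned kernels and intersections of a fixed number of balls do not avoid this.

2. **An optimal learned kernel.** We construct a kernel that attains the lower bound, up to constants if $d\ne2p$ and up to logarithms otherwise. Its exponent is strictly better than that of any kernel fixed in advance.

3. **The cost for decisions.** For Hölder losses revealed after the set is chosen, we determine the best regret rate of a kernel ball up to logarithms. Below an explicit smoothness threshold, there is a family of scalar problems on most of which any given covering kernel ball makes the wrong decision, while MDSL makes the right one on all of them.

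**Structure.** Section 2 states the results. Section 3 constructs the optimal kernel, Section 4 proves the lower bounds, and Section 5 concludes. The longer estimates are in Appendix A.

**Notation.** We write $\mathcal P(\Xi)$ for the Borel probability measures on $\Xi$ and $\mathcal W_p$ for the $p$-Wasserstein distance with Euclidean ground metric. Its closed balls are $\mathcal B_p(\mathbb Q,R)$, and $\operatorname{diam}_p$ is the associated diameter. Closed Euclidean balls are $B(z,u)$. The relation $a\lesssim b$ means $a\le Cb$, and $a\asymp b$ means that both $a\lesssim b$ and $b\lesssim a$. Constants, including the threshold implicit in "small $R$", depend only on the fixed parameters $d,p,q,s,\beta,m,\delta$ of the statement concerned. They never depend on a kernel or a measure.

## 2 The price of kernel geometry

### 2.1 Kernel descriptions of a meta-distribution

Let $\Xi=[0,1]^d$ unless stated otherwise. A *kernel* is given by a Borel feature map $\Phi$ from $\Xi$ to a separable Hilbert space $\mathcal H$. Neither continuity nor boundedness is required. The embedding of a finite signed measure $G$ is $\mu_G=\int\Phi\,dG$, whenever this Bochner integral exists. A *kernel ball* is a set
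$$\{\mathbb P\in\mathcal P(\Xi):\ \mu_{\mathbb P}\text{ exists and }\|\mu_{\mathbb P}-c\|_{\mathcal H}\le\varrho\},\qquad c\in\mathcal H,\quad \varrho\ge0 .$$
The center $c$ need not be the embedding of a distribution. Sums and learned combinations of kernels are again kernels.

The benchmark is the MDSL ball $\mathcal B_p(\mathbb Q^\star,R^\star)$ of Han (2026). Given sources $\mathbb P_1,\dots,\mathbb P_M$ and $\nu\in(0,1]$, its center and radius minimize
$$(\mathbb Q',R')\longmapsto R'^p+\frac1{M\nu}\sum_{i=1}^M\big(\mathcal W_p^p(\mathbb P_i,\mathbb Q')-R'^p\big)_+ .$$
If all sources lie in $\mathcal B_p(\mathbb Q,R)$, the minimum is at most $R^p$. The objective dominates both $R'^p$ and the average of $\mathcal W_p^p(\mathbb P_i,\mathbb Q')$. Hence $R^\star\le R$, some source is within distance $R$ of $\mathbb Q^\star$, and
$$\mathcal B_p(\mathbb Q^\star,R^\star)\subseteq\mathcal B_p(\mathbb Q,3R).\tag{2.1}$$

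### 2.2 Size of the best kernel description

We allow size to be measured in any $\mathcal W_q$ with $1\le q\le p<\infty$. Put
$$\theta=\min\Big\{1,\ \frac{2p}{d+p},\ \frac{p(2q+d)}{2q(d+p)},\ \frac{2(d+q)}{q(d+2)}\Big\}.\tag{2.2}$$
Let $\Lambda=1$ if $\theta<1$ and $d\neq2q$, and let $\Lambda=\log^2(1/R)$ otherwise. When $q=p$, we always have $\theta<1$.

**Theorem 1** (Sharp size of kernel descriptions). *Let $d\ge1$, $1\le q\le p<\infty$, $\beta\in(0,1]$ and $m\ge1$. The following hold for all small $R$.*

*(a) For every $\mathbb Q\in\mathcal P(\Xi)$ there are a continuous kernel of rank $O(R^{-\theta d})$ and a ball $\mathcal U$ of that kernel, centered at $\mu_{\mathbb Q}$, such that*
$$\mathcal B_p(\mathbb Q,R)\subseteq\mathcal U\subseteq\mathcal B_q(\mathbb Q,\,CR^\theta\Lambda).$$

*(b) There is a meta-distribution $\Psi$, concentrated on a $\mathcal W_p$-ball of radius $R$, such that every intersection $\mathcal U$ of $m$ kernel balls with $\Psi(\mathcal U)\ge\beta$ satisfies*
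$$\operatorname{diam}_q\mathcal U\ge cR^\theta .$$
*The $m$ kernels may be different and may depend on $\Psi$.*

Part (a) can be applied to a learned MDSL ball of small radius. The resulting kernel ball then inherits its coverage. Some values of $\theta$ are as follows.

| $(p,q)$ | $d=1$ | $d=2$ | $d=3$ | $d\ge4$ |
|---|---|---|---|---|
| $(1,1)$ | $3/4$ | $2/3$ | $1/2$ | $2/(d+1)$ |
| $(2,2)$ | $5/6$ | $3/4$ | $7/10$ | $4/(d+2)$ |
| $(2,1)$ | $1$ | $1$ | $4/5$ | $4/(d+2)$ |

On an unbounded space, Theorem 1 gives a counterpart of Han's example that no change of kernel repairs.

**Corollary 2** (Unbounded observation spaces). *Let $\Xi=\mathbb R^d$, $p\ge1$, $\beta\in(0,1]$ and $D>0$. There is a meta-distribution on a $\mathcal W_p$-ball of radius one for which every kernel ball of coverage at least $\beta$ has $\mathcal W_p$-diameter at least $D$.*

*Proof.* Take $q=p$ in Theorem 1(b) and dilate the cube by $1/R$. The lower bound becomes $cR^{\theta-1}$, which tends to infinity as $R\to0$. ∎

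The kernel in Theorem 1(a) has to depend on the data.

**Proposition 3** (Kernels fixed in advance). *For every small $R$ and every kernel, there are two sources within $\mathcal W_p$-distance $R$ of each other such that every ball of that kernel containing both has $\mathcal W_1$-diameter at least $cR^{2/(d+2)}$.*

The proof is in Section 4.3. Each of the four terms in (2.2) exceeds $2/(d+2)$; for the third, note that it is at least $(d+2)/(2d+2)$. Thus learning the kernel strictly improves the exponent for all $d,p,q$.

### 2.3 Kernel ball-induced RooDSO

For $s\ge1$, write $s=k+\alpha$ with $k$ an integer and $\alpha\in(0,1]$. Let $\mathcal F_s$ consist of the functions on $\mathbb R^d$ whose partial derivatives of orders $0,\dots,k$ are bounded by one and whose derivatives of order $k$ are $\alpha$-Hölder with constant one. These functions are $\sqrt d$-Lipschitz.

The *regret* of $x$ under $\mathbb P$ is $\mathbb E_{\mathbb P}f(x,\xi)-\inf_{x'}\mathbb E_{\mathbb P}f(x',\xi)$. If $f(x,\cdot)\in\mathcal F_s$ for all $x$, then a solution of (1.1) over $\mathcal B_p(\mathbb Q,R)$ has regret $O(R)$ under every member of that ball. For kernel balls, the corresponding exponent is
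$$\vartheta=\min\Big\{1,\ \frac{2sp}{d+p},\ \frac{p(2s+d)}{2(d+p)}\Big\}.$$

**Theorem 4** (Regret of kernel-based decisions). *Let $d,p,s\ge1$ and $\beta,\delta\in(0,1)$. The following hold for all small $R$.*

*(a) For every $\mathbb Q$ there is a kernel ball $\mathcal U\supseteq\mathcal B_p(\mathbb Q,R)$ with*
$$\sup_{\mathbb P\in\mathcal U}\ \sup_{g\in\mathcal F_s}|\mathbb E_{\mathbb P}g-\mathbb E_{\mathbb Q}g|\le CR^\vartheta\log^2(1/R).$$
*If $f(x,\cdot)\in\mathcal F_s$ for all $x$, every solution of (1.1) therefore has regret at most twice this bound under every $\mathbb P\in\mathcal U$.*

*(b) Suppose $\vartheta<1$. There are a center $\mathbb Q$, a meta-distribution $\Psi$ on $\mathcal B_p(\mathbb Q,R)$ and a random function $g\in\mathcal F_s$ with the following properties for $\mathcal X=[0,1]$ and $f(x,\xi)=x\,g(\xi)$.*

- *For every kernel ball $\mathcal U$ with $\Psi(\mathcal U)\ge\beta$, with probability at least $1-\delta$ over $g$, the solution of (1.1) has regret at least $cR^\vartheta$ under every target in $\mathcal B_p(\mathbb Q,R)$.*
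- *For every nonempty $\mathcal U\subseteq\mathcal B_p(\mathbb Q,3R)$ and every realization of $g$, the solution has zero regret under every such target.*

By (2.1), the last statement covers every MDSL ball learned from exactly observed sources drawn from $\Psi$.

**Remark 1.** We have $\vartheta=1$ exactly when $s\ge\max\{\frac12+\frac d{2p},\,1+\frac dp-\frac d2\}$. This threshold is $1+d/2$ for $p=1$ and $\max\{1,(d+2)/4\}$ for $p=2$. For Lipschitz losses the condition reads $p\ge\max\{2,d\}$.

**Remark 2.** In part (b) the kernel may depend on $\Psi$ and on the law of $g$, but not on its realization. This restriction is necessary, since the single feature $\Phi=g$ controls $\mathbb E_{\mathbb P}g$ exactly. It reflects the two-stage design of RooDSO, in which the uncertainty set is learned before the decision problem is solved.

## 3 Learning the optimal kernel

This section proves Theorem 1(a). Fix $\mathbb Q$ and $R$, and put
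$$\ell=R^{p/(d+p)}.$$
Moving mass $\ell^d$ over distance $\ell$ uses exactly the transport budget $R^p$. In terms of $\ell$,
$$R^\theta=\max\Big\{R,\ \ell^2,\ \ell^{1+\frac d{2q}},\ R^{\frac{2(d+q)}{q(d+2)}}\Big\},\qquad R^\vartheta=\max\big\{R,\ \ell^{2s},\ \ell^{s+d/2}\big\}.\tag{3.1}$$

### 3.1 Splitting a transport plan by length

A *scale* is a number $2^{-j}$ with $j\ge0$ an integer. For $H\in[R,1]$, set
$$b_H=(R/H)^p,\qquad u_H=\big(b_H\min\{b_H,H^d\}\big)^{1/2}.$$
We have $b_H\ge H^d$ exactly when $H\le\ell$. Thus $u_H$ is a power function of $H$ on each of $[R,\ell]$ and $[\ell,1]$. It is strictly decreasing on the second interval, and
$$u_R=R^{d/2},\qquad u_\ell=\ell^d.\tag{3.2}$$

Let $\mathbb P\in\mathcal B_p(\mathbb Q,R)$, and let $\pi$ be an optimal coupling of $\xi\sim\mathbb P$ and $\zeta\sim\mathbb Q$. Assign each pair $(\xi,\zeta)$ to the smallest scale $H\ge\max\{R,\|\xi-\zeta\|_\infty\}$. Let $\pi_H$ be the restriction of $\pi$ to the pairs assigned to $H$. Then
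$$\pi_H(\Xi^2)\le2^pb_H.\tag{3.3}$$
This is Markov's inequality when $H\ge2R$, and it is trivial otherwise.

**Lemma 5** (Local mass estimate). *Let $h\le\rho$ be scales. Let $(z_i)$ be points within distance $O(1)$ of $\Xi$, with $O(1)$ of them in any ball of radius $h$. Let $A_i\subseteq\Xi^2$ be Borel sets. Suppose that $\pi_H$-almost every pair $(\xi,\zeta)$ lies in $O(1)$ of these sets and satisfies $\|\zeta-z_i\|\le C_1\rho$ whenever it lies in $A_i$. With $w_i=\min\{b_H,\mathbb Q(B(z_i,C_1\rho))\}$, we have $\pi_H(A_i)\lesssim w_i$ and, for all real $c_i$,*
$$\sum_i|c_i|\,\pi_H(A_i)\lesssim\Big(b_H\sum_iw_ic_i^2\Big)^{1/2},\qquad\sum_iw_i\lesssim h^{-d}\min\{b_H,\rho^d\}.$$

*Proof.* The bound on $\pi_H(A_i)$ follows from (3.3) and the marginal constraint on $\zeta$. Since $\sum_i\pi_H(A_i)\lesssim b_H$, Cauchy–Schwarz gives the first displayed inequality. For the second, there are $O(h^{-d})$ indices, and each point lies in $O((\rho/h)^d)$ of the balls. ∎

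### 3.2 The function space and its seminorms

Let $\eta$ be the scale with $R^\theta\le\eta<2R^\theta$. For a scale $h$, let $\mathcal G_h=h\mathbb Z^d\cap\Xi$. Let $V_h$ be the space of continuous functions that are multilinear on each cube of this grid, and let $I_h$ be nodal interpolation onto $V_h$.

For $h\le1/2$ and $v\in\mathcal N_h:=\mathcal G_h\setminus\mathcal G_{2h}$, let $\chi_v\in V_h$ be the nodal basis function at $v$, and put $c_v(g)=g(v)-I_{2h}g(v)$. Then $I_hg-I_{2h}g=\sum_{v\in\mathcal N_h}c_v(g)\chi_v$. For a scale $H\ge R$, write $H'=\max\{H,\eta\}$. Every $g\in V_\eta$ satisfies
$$g=I_{H'}g+\sum_{\eta\le h<H}\ \sum_{v\in\mathcal N_h}c_v(g)\chi_v.\tag{3.4}$$

The center $\mathbb Q$ enters through two weights. The first is
$$w_H(z)=\min\big\{b_H,\ \mathbb Q(B(z,2\sqrt d\,H'))\big\}.$$
The second is $a_H\equiv1$ if $q\le2$. If $q>2$, it is
$$a_H(z)=\big(1+L(z)/\rho_H\big)^{2-q},$$
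where
$$L(z)=\min\{u>0:\ u^q\,\mathbb Q(B(z,u))\ge\eta^q\},\qquad\rho_H=\max\big\{H,\ (\eta^q/b_H)^{1/(d+q)}\big\}\ge H'.$$
The function $L$ is $1$-Lipschitz and at most $\sqrt d$. For $u\le\sqrt d$, the set $\{L>u\}$ is covered by $O(u^{-d})$ balls of radius $u$ centered in that set. Each has $\mathbb Q$-mass less than $(\eta/u)^q$. Therefore
$$\mathbb Q\{L>u\}\lesssim\eta^qu^{-d-q}\qquad(u>0).\tag{3.5}$$

For a cube $K$ of the grid $\mathcal G_{H'}$, let $z_K$ be its center and let $D_K(g)^2$ be the average of $\|\nabla I_{H'}g\|^2$ over $K$. Define Hilbert seminorms on $V_\eta$ by
$$N_H(g)^2=H^2b_H\sum_Kw_H(z_K)\,a_H(z_K)\,D_K(g)^2,$$
$$N_{H,h}(g)^2=b_H\sum_{v\in\mathcal N_h}w_H(v)\,c_v(g)^2\qquad(\eta\le h<H).$$
We write $(N_j)$ for this whole finite family.

**Lemma 6** (Enclosure). *For all $\mathbb P\in\mathcal B_p(\mathbb Q,R)$ and $g\in V_\eta$,*
$$\Big|\int g\,d(\mathbb P-\mathbb Q)\Big|\lesssim\sum_jN_j(g).$$

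*Proof.* Write the integral as $\sum_H\int(g(\xi)-g(\zeta))\,d\pi_H$ and insert (3.4). For $\eta\le h<H$, apply Lemma 5 with $\rho=H$ to the sets on which $\chi_v(\xi)\neq0$ or $\chi_v(\zeta)\ne0$. It bounds the contribution of level $h$ by $CN_{H,h}(g)$.

For the remaining term, let $A_K$ be the set of pairs whose connecting segment meets $K$. The gradient of a multilinear function on $K$ is bounded by a constant times its root mean square. Hence the contribution of $I_{H'}g$ is at most a constant times
$$H\sum_K\pi_H(A_K)D_K(g)\le H\Big(\sum_K\frac{\pi_H(A_K)}{a_H(z_K)}\Big)^{1/2}\Big(\sum_K\pi_H(A_K)\,a_H(z_K)\,D_K(g)^2\Big)^{1/2}.$$
Lemma 5 gives $\pi_H(A_K)\lesssim w_H(z_K)$. It remains to show that the first sum on the right is $O(b_H)$. For $q\le2$ this follows from (3.3). For $q>2$, the Lipschitz property of $L$, the inequality $\rho_H\ge H'$ and (3.5) bound that sum by a constant times
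$$\int\Big(1+\frac{L(\zeta)}{\rho_H}\Big)^{q-2}d\pi_H\lesssim b_H+\int_{\{L>\rho_H\}}\Big(\frac L{\rho_H}\Big)^{q-2}d\mathbb Q\lesssim b_H+\eta^q\rho_H^{-d-q}\lesssim b_H.\qquad∎$$

### 3.3 Excluding distant distributions

We next show that every distribution far from $\mathbb Q$ is detected by a function with small seminorms.

**Lemma 7** (An adapted test function). *Let $\mathbb P\in\mathcal P(\Xi)$ and suppose $W:=\mathcal W_q(\mathbb P,\mathbb Q)\ge\eta$. There are $g\in V_\eta$ and a $1$-Lipschitz function $r\ge0$ with $\int r^q\,d\mathbb Q\le W^q$ such that:*

*(i) $\int g\,d(\mathbb P-\mathbb Q)\ge W^q/2-C\eta W^{q-1}$ and $\|g\|_\infty\lesssim1$;*

*(ii) $|c_v(g)|\lesssim h^q$ for $v\in\mathcal N_h$;*

*(iii) $\|\nabla I_hg(z)\|\lesssim(r(z)+h)^{q-1}$ for every scale $h\ge\eta$ and almost every $z$.*

**Lemma 8** (Size of the seminorms). *There are positive numbers $\tau_j$, depending only on $d,p,q,R$, such that $T:=\sum_j\tau_j\lesssim\eta^q\Lambda$ and every function supplied by Lemma 7 satisfies*
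$$N_j(g)\lesssim(W/\eta)^{q-1}\tau_j\qquad\text{for all }j.$$

The proofs are in Appendices A.1 and A.2, where the $\tau_j$ are given explicitly.

*Proof of Theorem 1(a).* Equip $V_\eta$ with the Hilbert norm
$$\|g\|_{\mathcal H}^2=\eta^{2q}\int_\Xi g(z)^2\,dz+T\sum_j\frac{N_j(g)^2}{\tau_j}.$$
This is a reproducing kernel Hilbert space with a continuous kernel of rank $(1+1/\eta)^d$. Its embeddings satisfy
$$\|\mu_{\mathbb P}-\mu_{\mathbb Q}\|_{\mathcal H}=\sup_{\|g\|_{\mathcal H}\le1}\int g\,d(\mathbb P-\mathbb Q).$$
Cauchy–Schwarz gives $\sum_jN_j(g)\le\|g\|_{\mathcal H}$. By Lemma 6, there is a constant $C_0$ such that $\mathcal U=\{\mathbb P:\|\mu_{\mathbb P}-\mu_{\mathbb Q}\|_{\mathcal H}\le C_0\}$ contains $\mathcal B_p(\mathbb Q,R)$.

Now let $\mathbb P\in\mathcal U$ with $W=\mathcal W_q(\mathbb P,\mathbb Q)\ge\eta$. Lemmas 7 and 8 give
$$W^q/2-C\eta W^{q-1}\le C_0\|g\|_{\mathcal H}\lesssim(W/\eta)^{q-1}(\eta^q+T)\lesssim W^{q-1}\eta\Lambda.$$
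Hence $W\lesssim\eta\Lambda$. ∎

Theorem 4(a) follows from Lemma 5 with a wavelet kernel. Its proof is in Appendix A.3.

## 4 Analysis of arbitrary kernel descriptions

### 4.1 What a covering ball must contain

The next lemma turns the variance of the covered sources into room inside the ball, wherever its center lies.

**Lemma 9** (Room around the mean). *Let $\Psi$ be concentrated on distributions supported in a common finite set. Let $\mathcal U$ be an intersection of $m$ kernel balls with $\Psi(\mathcal U)>0$. Let $\mathbb P$ have law $\Psi(\cdot\mid\mathcal U)$, put $\bar{\mathbb P}=\mathbb E\,\mathbb P$, and let $Z$ be the linear span of the support of the random vector $\mathbb P-\bar{\mathbb P}$.*

*There are a Hilbert seminorm $\|\cdot\|_*$ and linear functionals $\lambda_1,\dots,\lambda_m$ on $Z$ such that $\mathbb E\|\mathbb P-\bar{\mathbb P}\|_*^2\le m$ and, for $G\in Z$,*
$$\|G\|_*\le1,\quad\max_i\lambda_i(G)\le0,\quad\bar{\mathbb P}+G\ge0\quad\Longrightarrow\quad\bar{\mathbb P}+G\in\mathcal U.$$
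*In particular, $\bar{\mathbb P}\in\mathcal U$.*

*Proof.* Let the $i$-th ball have embedding $\mu^i$, center $c_i$ and radius $\varrho_i$. Put
$$V_i=\mathbb E\|\mu^i_{\mathbb P-\bar{\mathbb P}}\|^2,\qquad\lambda_i(G)=\langle\mu^i_G,\ \mu^i_{\bar{\mathbb P}}-c_i\rangle.$$
Averaging the squared ball constraint gives $\|\mu^i_{\bar{\mathbb P}}-c_i\|^2+V_i\le\varrho_i^2$. Consequently, every finitely supported $G$ satisfies
$$\|\mu^i_{\bar{\mathbb P}+G}-c_i\|^2\le\varrho_i^2-V_i+2\lambda_i(G)+\|\mu^i_G\|^2.\tag{4.1}$$
If $V_i=0$, then $\mu^i$ vanishes on $Z$. The claim therefore holds with $\|G\|_*^2=\sum_{i:V_i>0}\|\mu_G^i\|^2/V_i$. ∎

We prove Theorem 1(b) by giving one meta-distribution for each term of $R^\theta$ in (3.1). For the term $R$, let the source be a Dirac mass at a uniform point of a segment of length $R$. A set of coverage $\beta$ then has diameter at least $\beta R$. The next two subsections treat the other three terms.

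### 4.2 Sources with one local concentration

Divide $\Xi$ into $N=a^d$ equal cubes, called blocks, where $a=\lceil\sqrt d/\ell\rceil$. Divide each block into $n=j^d$ equal cubes, where $2/\beta\le n\le N$, and call their centers sites. Distinct sites are at least $h=1/(aj)$ apart.

Let $\mathbb Q$ be uniform on the $Nn$ sites. For a site $z$ in block $K$, define
$$\mathbb P_z=\mathbb Q-\tfrac12\mathbb Q|_K+\tfrac1{2N}\delta_z .$$
Then $\mathcal W_p^p(\mathbb P_z,\mathbb Q)\le N^{-1}(\sqrt d/a)^p\le R^p$. Let $\Psi$ be uniform on these sources.

Suppose $\Psi(\mathcal U)\ge\beta$ and apply Lemma 9. Since $\bar{\mathbb P}\ge\mathbb Q/2$, every site has $\bar{\mathbb P}$-mass at least $1/(2Nn)$. Within each block, pair up the sites whose sources are covered, leaving at most one unpaired. This produces at least $(\beta Nn-N)/2\ge\beta Nn/4$ disjoint pairs.

For each pair, $\delta_z-\delta_{z'}=2N(\mathbb P_z-\mathbb P_{z'})\in Z$. Hence
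$$\sum_{\text{pairs}}\|\delta_z-\delta_{z'}\|_*^2\le8N^2\sum_{z:\,\mathbb P_z\in\mathcal U}\|\mathbb P_z-\bar{\mathbb P}\|_*^2\le8mN^3n.\tag{4.2}$$
Set
$$t=\frac1{(m+1)\sqrt{32mN^3n}}\le\frac1{2Nn}.\tag{4.3}$$

*Proof of Theorem 1(b) for the terms $\ell^2$ and $\ell^{1+d/(2q)}$.* Split the pairs into $m+1$ groups of nearly equal size. By (4.2) and averaging over signs, we can choose signs in group $i$ so that
$$G_i=t\sum_{\text{group }i}\pm(\delta_z-\delta_{z'})\quad\text{satisfies}\quad\|G_i\|_*\le\frac1{m+1}.$$
The $m$ functionals of Lemma 9 have a common zero $G=\sum_i\alpha_iG_i$ with $\max_i|\alpha_i|=1$. Then $\|G\|_*\le1$, and $\bar{\mathbb P}+G\ge0$ by (4.3). Both $\bar{\mathbb P}$ and $\bar{\mathbb P}+G$ belong to $\mathcal U$.

The positive part of $G$ has mass $\gtrsim tNn\asymp\sqrt{n/N}$. Every coupling must move that much mass between distinct sites, so
$$(\operatorname{diam}_q\mathcal U)^q\gtrsim h^q\sqrt{n/N}.$$
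With $j=\lceil(2/\beta)^{1/d}\rceil$, the right side has order $\ell^{q+d/2}$. With $j=a$, it has order $\ell^{2q}$. ∎

*Proof of Theorem 4(b).* Use the same construction with $m=1$. Since $\vartheta<1$, one of the two choices of $j$ gives $h^s\sqrt{n/N}\asymp R^\vartheta$.

Attach independent uniform signs $\varepsilon_z$ to all sites. Fix a smooth function $\chi$ supported in $B(0,1/4)$ with $\chi(0)=1$, and put
$$g_0(\xi)=c_0h^s\sum_z\varepsilon_z\,\chi\big((\xi-z)/h\big).$$
Choose an integer $J$ with $(4/5)^J\le\delta$, and define
$$\Delta=\tfrac12c_0h^st\,\Big\lfloor\frac{\beta Nn}{4J}\Big\rfloor\asymp R^\vartheta,\qquad g=g_0-\mathbb E_{\mathbb Q}g_0-\Delta.$$
The bumps have disjoint supports, so $g\in\mathcal F_s$ when $c_0$ is a small enough constant. The law of $g$ does not depend on $\mathcal U$.

Because $R=o(\Delta)$ and $g$ is $\sqrt d$-Lipschitz,
$$-\tfrac32\Delta\le\mathbb E_{\mathbb P}g\le-\tfrac12\Delta\qquad\text{for all }\mathbb P\in\mathcal B_p(\mathbb Q,3R).\tag{4.4}$$
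Thus $x=1$ is the unique optimal decision under each such law and over each nonempty set of them. The decision $x=0$ has regret at least $\Delta/2$.

Now fix a covering kernel ball $\mathcal U$. Split its pairs into $J$ groups of at least $\lfloor\beta Nn/(4J)\rfloor$ pairs each. For one group, let
$$G=t\sum_{\text{group}}\frac{\varepsilon_z-\varepsilon_{z'}}2(\delta_z-\delta_{z'}).$$
By (4.2) and (4.3), $\mathbb E\|G\|_*^2\le1/32$. With probability at least $1/2-1/32$, we therefore have $\|G\|_*\le1$ and opposite signs on at least half of the pairs in the group. This event is invariant under reversing all signs, whereas $\lambda_1(G)$ changes sign. So with probability at least $1/5$ the event holds together with $\lambda_1(G)\le0$.

In that case $\bar{\mathbb P}+G\in\mathcal U$ and $\int g\,dG\ge2\Delta$. The bounds (4.4) also hold for the mixture $\bar{\mathbb P}$, which gives $\mathbb E_{\bar{\mathbb P}+G}\,g\ge\Delta/2>0$. The unique solution of (1.1) is then $x=0$. The groups use independent signs, so at least one succeeds with probability at least $1-\delta$. ∎

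### 4.3 Sources with many small displacements

Now let $a=\lceil R^{-2/(d+2)}\rceil$, $N=a^d$ and $n=\lceil\sqrt N\rceil$. Divide $\Xi$ into $N$ equal blocks. In each block $K$, take the centered segment of length $1/(2a)$ parallel to the first axis.

Let $\mathbb Q$ put mass $1/(3N)$ at each endpoint $z_K^\pm$ and mass $t_0=1/(3Nn)$ at each of $n$ equally spaced interior points of the segment. With $v_K=\delta_{z_K^+}-\delta_{z_K^-}$, let $\Psi$ be the law of
$$\mathbb P_\sigma=\mathbb Q+t_0\sum_K\sigma_Kv_K,\qquad\sigma\text{ uniform on }[-1,1]^N.$$
We obtain $\mathbb P_\sigma$ from $\mathbb Q$ by passing mass $t_0|\sigma_K|$ from each point of the segment to the next, in the direction of the sign of $\sigma_K$. No mass travels farther than $1/(2a(n+1))\le R$. Hence $\mathbb P_\sigma\in\mathcal B_p(\mathbb Q,R)$.

*Proof of Theorem 1(b) for the last term.* Every hyperplane section of a unit cube has volume at most $\sqrt2$ (Ball, 1986). For a unit vector $e$, the variable $\langle e,\sigma\rangle$ therefore has density at most $1/\sqrt2$. Conditioning on $\mathbb P_\sigma\in\mathcal U$ multiplies this bound by at most $1/\beta$. A density bounded by $D$ has variance at least $1/(12D^2)$. So the conditional covariance matrix of $\sigma$ dominates $\beta^2/6$ times the identity.

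In Lemma 9, it follows that every $v_K$ lies in $Z$ and that
$$\frac{\beta^2t_0^2}6\sum_K\|v_K\|_*^2\le m.$$
At least half of the blocks satisfy $\|v_K\|_*\le\sqrt{12m}/(\beta t_0\sqrt N)$. Select $m+1$ of them and put
$$t=\frac{\beta t_0\sqrt N}{(m+1)\sqrt{12m}}.$$
Then $t\asymp1/N$ and $t\le1/(6N)$. Choose a common zero $G=t\sum_K\alpha_Kv_K$ of the $m$ functionals, summing over the selected blocks, with $\max_K|\alpha_K|=1$. We have $\|G\|_*\le1$, and every endpoint has $\bar{\mathbb P}$-mass at least $1/(6N)$. Thus $\bar{\mathbb P}+G\in\mathcal U$.

Take a block $K$ with $|\alpha_K|=1$. The function $\psi(\xi)=(\frac1{4a}-\|\xi-z_K^+\|)_+$ is $1$-Lipschitz and supported in $K$. Both $\bar{\mathbb P}$ and $\bar{\mathbb P}+G$ give $K$ mass $1/N$. Hölder's inequality under an optimal coupling yields
$$\frac t{4a}=\Big|\int\psi\,dG\Big|\le\mathcal W_q(\bar{\mathbb P}+G,\bar{\mathbb P})\,(2/N)^{1-1/q}.$$
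Therefore $\operatorname{diam}_q\mathcal U\gtrsim a^{-1-d/q}\asymp R^{2(d+q)/(q(d+2))}$. This completes the proof of Theorem 1. ∎

*Proof of Proposition 3.* Keep the same $\mathbb Q$. Among consecutive points of the segments, choose $z,z'$ maximizing $D=\|\Phi(z)-\Phi(z')\|_{\mathcal H}$. Take the sources $(\mathbb Q+\delta_z)/2$ and $(\mathbb Q+\delta_{z'})/2$. Their distance is at most $R$, and their embeddings have variance $D^2/16$ about that of their average $\bar{\mathbb P}$.

The triangle inequality gives $\|\mu_{v_K}\|\le(n+1)D$. Put $t=1/(6\sqrt N(n+1))\le1/(6N)$. For some choice of signs, $G=t\sum_K\pm v_K$ satisfies $\|\mu_G\|\le D/6$. Both $\bar{\mathbb P}\pm G$ are probability measures. By (4.1), any ball containing the two sources contains $\bar{\mathbb P}$ and one of $\bar{\mathbb P}\pm G$.

The $\mathcal W_1$-distance depends only on the difference of its arguments, and distinct endpoints are at least $1/(2a)$ apart. The diameter is therefore at least $Nt/(2a)\gtrsim R^{2/(d+2)}$. ∎

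## 5 Concluding remarks

The weakness of kernel descriptions observed by Han (2026) belongs to their Hilbert-space geometry. It persists on a compact observation space and for the best kernel chosen with knowledge of the meta-distribution. Theorem 1 gives its exact polynomial order, and Theorem 4 identifies the loss classes for which it changes the regret rate of the robust decision. The upper bounds also give the MDSL center a second use, since its local masses determine a kernel with the optimal exponent.

These are worst-case statements about geometry, and they do not account for sampling error within sources. A logarithmic gap remains in Theorem 1 when $d=2q$ or $\theta=1$, and in Theorem 4. We have not determined the best dependence on the number $m$ of balls when it grows with $1/R$.

## References

- K. Ball. Cube slicing in $\mathbb R^n$. *Proceedings of the American Mathematical Society*, 97:465–473, 1986.
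- F. Chazal, D. Cohen-Steiner, and Q. Mérigot. Geometric inference for probability measures. *Foundations of Computational Mathematics*, 11:733–751, 2011.
- N. Fournier and A. Guillin. On the rate of convergence in Wasserstein distance of the empirical measure. *Probability Theory and Related Fields*, 162:707–738, 2015.
- B. Han. Robust out-of-distribution stochastic optimization based on Wasserstein-metric meta-distribution support learning. Preprint, 2026.
- B. Han, C. Shang, and D. Huang. Multiple kernel learning-aided robust optimization: Learning algorithm, computational tractability, and usage in multi-stage decision-making. *European Journal of Operational Research*, 292:1004–1018, 2021.
- F. John. Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant*, pages 187–204. Interscience, 1948.
- J.-M. Lasry and P.-L. Lions. A remark on regularization in Hilbert spaces. *Israel Journal of Mathematics*, 55:257–266, 1986.
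- C. Letrouit and Q. Mérigot. Embedding large subsets of Wasserstein spaces into Banach spaces. arXiv:2610.12029, 2026.
- D. R. Lewis. Finite dimensional subspaces of $L_p$. *Studia Mathematica*, 63:207–212, 1978.
- X. Li, H. Xu, X. Huang, and C. Shang. Robust out-of-distribution stochastic optimization. arXiv:2604.20147, 2026.
- Y. Meyer. *Wavelets and Operators*. Cambridge University Press, 1992.
- T. Modeste and C. Dombry. Characterization of translation invariant MMD on $\mathbb R^d$ and connections with Wasserstein distances. *Journal of Machine Learning Research*, 25, 2024.
- K. Muandet and B. Schölkopf. One-class support measure machines for group anomaly detection. In *Uncertainty in Artificial Intelligence*, pages 449–458, 2013.
- J. Niles-Weed and Q. Berthet. Minimax estimation of smooth densities in Wasserstein distance. *Annals of Statistics*, 50:1519–1540, 2022.
- M. Pegoraro. Kernel mean embeddings: universal Fourier families with sharp inverse bounds. arXiv:2612.02715, 2026.
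- R. Peyre. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. *ESAIM: Control, Optimisation and Calculus of Variations*, 24:1489–1501, 2018.
- M. Staib and S. Jegelka. Distributionally robust optimization and generalization in kernel methods. In *Advances in Neural Information Processing Systems*, 2019.
- T. Vayer and R. Gribonval. Controlling Wasserstein distances by kernel norms with application to compressive statistical learning. *Journal of Machine Learning Research*, 24, 2023.
- C. Villani. *Optimal Transport: Old and New*. Springer, 2009.
- J.-J. Zhu, W. Jitkrittum, M. Diehl, and B. Schölkopf. Kernel distributionally robust optimization: Generalized duality theorem and stochastic approximation. In *Artificial Intelligence and Statistics*, 2021.

## Appendix A Proofs

### A.1 Proof of Lemma 7

*A potential with controlled slope.* Let $S$ be the support of a $\mathcal W_q$-optimal coupling of $\mathbb P$ and $\mathbb Q$. Kantorovich duality (Villani, 2009, Theorem 5.10) gives continuous functions with
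$$\varphi_1(\xi)-\varphi_2(\zeta)\le\|\xi-\zeta\|^q\quad\text{on }\Xi^2,$$
and with equality on $S$. Define
$$r(z)=\min_{(\xi,\zeta)\in S}\max\{\|z-\xi\|,\|z-\zeta\|\},\qquad F(z)=\max_{y\in\Xi}\big\{\varphi_1(y)-2^q\|y-z\|^q\big\}.$$
The function $r$ is $1$-Lipschitz and at most $\sqrt d$. On $S$, both $r(\xi)$ and $r(\zeta)$ are at most $\|\xi-\zeta\|$. Moreover, $\varphi_1\le F\le\varphi_2$. Consequently,
$$\int r^q\,d\mathbb P\le W^q,\qquad\int r^q\,d\mathbb Q\le W^q,\qquad\int F\,d(\mathbb P-\mathbb Q)\ge W^q.\tag{A.1}$$

Fix $z$. Let $y$ attain $F(z)$ and let $(\xi,\zeta)\in S$ attain $r(z)$. Then
$$\varphi_1(y)\le\varphi_2(\zeta)+\|y-\zeta\|^q\le\varphi_1(\xi)+\|y-\zeta\|^q.$$
Comparing $y$ with $\xi$ in the definition of $F(z)$ gives
$$2^q\|y-z\|^q\le\|y-\zeta\|^q+2^qr(z)^q\le2^{q-1}\|y-z\|^q+3\cdot2^{q-1}r(z)^q.$$
Hence $\|y-z\|^q\le3r(z)^q$. For any $z'$ we have $F(z)-F(z')\le2^q(\|y-z'\|^q-\|y-z\|^q)$. Apply the mean value theorem, exchange $z$ and $z'$, and use the Lipschitz property of $r$. This gives
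$$|F(z)-F(z')|\lesssim\|z-z'\|\,\big(r(z)+\|z-z'\|\big)^{q-1}.\tag{A.2}$$
Subtracting a constant from $F$ preserves (A.1) and (A.2), so we may assume $\|F\|_\infty\lesssim1$. From (A.2), for every scale $h$,
$$|F-I_hF|\lesssim h(r+h)^{q-1},\qquad\|\nabla I_hF\|\lesssim(r+h)^{q-1},\qquad|c_v(F)|\lesssim h(r(v)+h)^{q-1}\quad(v\in\mathcal N_h).\tag{A.3}$$

*Removing fine scales where $r$ is large.* Let $\kappa\le1/(2\sqrt d)$ be a constant to be fixed below, and set
$$g=I_1F+\sum_{\eta\le h\le1/2}\ \sum_{\substack{v\in\mathcal N_h\\ \kappa r(v)\le h}}c_v(F)\chi_v.$$
Each $\chi_v$ vanishes on all coarser grids. Thus $c_v(g)=c_v(F)$ for retained nodes and $c_v(g)=0$ for the others. For a retained node, (A.3) gives $|c_v(g)|\lesssim\kappa^{1-q}h^q$. This proves (ii) once $\kappa$ is fixed.

Fix a scale $h\ge\eta$ and a point $z$. Let $h_*$ be the smallest scale that is at least $\max\{h,2\kappa r(z)\}$. If $v\in\mathcal N_{h_1}$ and $z\in\operatorname{supp}\chi_v$, then $\kappa|r(v)-r(z)|\le h_1/2$. Among the levels $h_1\ge\eta$, such a node is therefore retained if $h_1\ge2\kappa r(z)$ and discarded if $h_1<\kappa r(z)/2$.

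At $z$, the function $I_hg$ consequently equals $I_{h_*}F$ plus $O(1)$ terms from levels with $\kappa r(z)/2\le h_1<2\kappa r(z)$. The same holds for the gradient at almost every $z$. By (A.3), this proves (iii).

Taking $h=\eta$ also gives
$$|F-g|\le C(\eta+\kappa r)(r+\eta)^{q-1},$$
with $C$ independent of $\kappa$. In particular $\|g\|_\infty\lesssim1$. By (A.1), Hölder's inequality and $W\ge\eta$,
$$\int|F-g|\,d(\mathbb P+\mathbb Q)\le C'(\eta+\kappa W)W^{q-1}.$$
Choose $\kappa$ with $C'\kappa\le1/2$. Then (i) follows from (A.1). ∎

### A.2 Proof of Lemma 8

Put $A=W/\eta\ge1$ and
$$\bar w_H=\min\{1,b_HH^{-d}\}\ge b_H,\qquad\gamma_H=H^{q-d/2}u_H=H^q(b_H\bar w_H)^{1/2}.$$

*The seminorms $N_{H,h}$.* Lemma 5 and Lemma 7(ii) give
$$N_{H,h}(g)\lesssim\tau_{H,h}:=h^{q-d/2}u_H.$$

*The seminorms $N_H$.* Lemma 5 gives $\sum_Kw_H(z_K)\lesssim\bar w_H$, and Lemma 7(iii) gives $D_K(g)\lesssim(r(z_K)+H')^{q-1}$. Since $a_H\le1$, the cubes with $r(z_K)\le4\sqrt d\,H'$ contribute to $N_H(g)$ at most a constant times
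$$H\,H'^{\,q-1}(b_H\bar w_H)^{1/2}\le\gamma_H+H\eta^{q-1}\mathbf 1\{H<\eta\}.$$

Let $\sum'$ run over the other cubes. For these, $r\ge r(z_K)/2$ on $B(z_K,2\sqrt d\,H')\cap\Xi$. The balls have bounded overlap, so
$${\sum}'\,w_H(z_K)\,r(z_K)^q\lesssim\int r^q\,d\mathbb Q\le W^q.\tag{A.4}$$

If $q\le2$, Hölder's inequality and (A.4) yield
$${\sum}'\,w_H(z_K)\,r(z_K)^{2q-2}\lesssim W^{2q-2}\,\bar w_H^{\,2/q-1}.$$
Since $b_H\le\bar w_H$, we have $Hb_H^{1/2}\bar w_H^{1/q-1/2}\le\gamma_H^{1/q}$. These cubes therefore contribute $O(A^{q-1}e_H)$, where
$$e_H:=\eta^{q-1}\gamma_H^{1/q}.$$

If $q>2$, consider the ball $B(z,L(z))$, whose $\mathbb Q$-mass is at least $(\eta/L(z))^q$. It contains a point of $\Xi$ at which $r\le AL(z)$. Thus $r(z)\le2AL(z)$ and $a_Hr^{q-2}\lesssim(A\rho_H)^{q-2}$. By (A.4), the contribution is again $O(A^{q-1}e_H)$, now with
$$e_H:=\big(H^2b_H\,\eta^q\rho_H^{q-2}\big)^{1/2}.$$

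In both cases $N_H(g)\lesssim A^{q-1}\tau_H$, where
$$\tau_H:=\gamma_H+H\eta^{q-1}\mathbf 1\{H<\eta\}+e_H.$$

*Summation.* Write $\mathcal L=\log(1/R)$. Like $u_H$, the quantity $\gamma_H$ is a power function on each of $[R,\ell]$ and $[\ell,1]$. On the second interval its exponent is $q-d/2-p<0$. Also $\gamma_R=R^q$ and $\gamma_\ell=\ell^{q+d/2}$. Summing over scales and using (3.2), we obtain, for $\alpha\in\{1,1/q\}$,
$$\sum_Hu_H\lesssim\ell^d+R^{d/2}\mathcal L,\qquad\sum_H\gamma_H^\alpha\lesssim\ell^{\alpha(q+d/2)}+R^{\alpha q}\mathcal L.$$
The logarithmic terms cover a possible zero exponent on $[R,\ell]$.

If $\theta<1$, then $R$ is polynomially smaller than $\eta$, and (3.1) gives
$$\sum_Hu_H\lesssim\eta^{d/2},\qquad\sum_H\gamma_H^\alpha\lesssim\eta^{\alpha q}.\tag{A.5}$$
If $\theta=1$, these bounds hold with an extra factor $\mathcal L$. When $d\ne2q$, a geometric sum gives
$$\sum_{\eta\le h<H}\tau_{H,h}\lesssim\gamma_H+\eta^{q-d/2}u_H.$$
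When $d=2q$, this holds with an extra factor $\mathcal L$. Also $\sum_{H<\eta}H\eta^{q-1}\le\eta^q$. By (A.5), all terms of $T$ have now been bounded by $O(\eta^q\Lambda)$, except $\sum_He_H$ for $q>2$.

For $q>2$, put $\omega=2(d+q)/(d+2)$. Then $\omega<q\le p$, $\theta<1$ and $R^\omega\le\eta^q$. The definition of $\rho_H$ gives
$$e_H^2\le\eta^qH^qb_H+\eta^{2q}\Big(\frac{b_HH^\omega}{\eta^q}\Big)^{\frac{d+2}{d+q}}\le\eta^qR^q+\eta^{2q}\Big(\frac RH\Big)^{(p-\omega)\frac{d+2}{d+q}}.$$
Hence $\sum_He_H\lesssim\eta^{q/2}R^{q/2}\mathcal L+\eta^q\lesssim\eta^q$. ∎

### A.3 Proof of Theorem 4(a)

In this proof, let $\eta$ be the scale with $R^{\vartheta/s}\le\eta<2R^{\vartheta/s}$. By (3.1), $\eta\ge\max\{R,\ell^2\}$.

Take a compactly supported wavelet basis of $\mathbb R^d$ with regularity greater than $s$, with the scaling functions included at scale one. Normalize it in the supremum norm and keep the functions whose supports meet $\Xi$. We use the following standard properties (Meyer, 1992).

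- A function $\psi_i$ at scale $h$ is $O(1/h)$-Lipschitz and supported in a ball $B(z_i,Ch)$.
- At scale $h$, any ball of radius $h$ contains $O(1)$ of the points $z_i$.
- The coefficients of $g\in\mathcal F_s$ at scale $h$ are $O(h^s)$, and truncation to the scales $h\ge\eta$ has error $O(\eta^s)$ uniformly on $\Xi$.

For scales $H\ge R$ and $h\ge\eta$, let $w_{H,i}$ be the weights of Lemma 5 with $\rho=\max\{H,h\}$ and a sufficiently large constant $C_1$. On coefficient vectors $c$ indexed by the scales $h\ge\eta$, define
$$N_{H,h}(c)=\min\{1,H/h\}\Big(b_H\sum_{i\text{ at scale }h}w_{H,i}\,c_i^2\Big)^{1/2}.$$
Under $\pi_H$, the difference $\psi_i(\xi)-\psi_i(\zeta)$ is $O(\min\{1,H/h\})$. It vanishes unless one of the two points is in the support of $\psi_i$. Lemma 5 therefore gives
$$\Big|\int\sum_ic_i\psi_i\,d(\mathbb P-\mathbb Q)\Big|\lesssim\sum_{H,h}N_{H,h}(c)\qquad\text{for }\mathbb P\in\mathcal B_p(\mathbb Q,R).\tag{A.6}$$
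If $c$ is the truncated coefficient vector of some $g\in\mathcal F_s$, the same lemma gives
$$N_{H,h}(c)\lesssim\tau(H,h):=\min\{1,H/h\}\,h^{s-d/2}\,\big(b_H\min\{b_H,\max\{H,h\}^d\}\big)^{1/2}.$$

We claim that $\tau(H,h)\lesssim R^\vartheta$. First let $h\ge H$, so that
$$\tau(H,h)=h^{s-1}Hb_H^{1/2}\min\{1,b_Hh^{-d}\}^{1/2}.$$

- If $p\ge2$, then $Hb_H^{1/2}\le R$, and so $\tau\le R$.
- If $p<2$ and $h\le\ell$, then $Hb_H^{1/2}\le\ell^{1+d/2}$, and so $\tau\le\ell^{s+d/2}$.
- If $p<2$ and $h\ge\ell$, use $\min\{1,y\}^{1/2}\le y^{1/p-1/2}$. This gives $\tau\le R\,h^{s-1+d/2-d/p}\le\max\{R,\ell^{s+d/2}\}$.

For $\eta\le h\le H$, we have $\tau(H,h)=h^{s-d/2}u_H$, which is largest at an endpoint. The endpoint $h=H$ has just been treated. At $h=\eta$, (3.2) gives $u_H\le\max\{R^{d/2},\ell^d\}\le\eta^{d/2}$, so $\tau\le\eta^s$. This proves the claim.

Now define positive numbers $\omega_i$ by
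$$\|c\|_\omega^2=\sum_i\omega_ic_i^2:=\eta^{2s+d}\sum_ic_i^2+\sum_{H,h}N_{H,h}(c)^2,$$
and use the feature map $\Phi=(\omega_i^{-1/2}\psi_i)_i$. Its discrepancy is the supremum of the left side of (A.6) over $\|c\|_\omega\le1$.

There are $O(\mathcal L^2)$ pairs $(H,h)$, where $\mathcal L=\log(1/R)$. By (A.6) and Cauchy–Schwarz, a kernel ball $\mathcal U$ of radius $C\mathcal L$ around $\mu_{\mathbb Q}$ contains $\mathcal B_p(\mathbb Q,R)$. There are $O(\eta^{-d})$ coefficients, so the claim shows that the truncated coefficient vector of any $g\in\mathcal F_s$ has $\|c\|_\omega\lesssim\mathcal LR^\vartheta$. For $\mathbb P\in\mathcal U$ we conclude that
$$|\mathbb E_{\mathbb P}g-\mathbb E_{\mathbb Q}g|\lesssim\eta^s+\mathcal L^2R^\vartheta\lesssim\mathcal L^2R^\vartheta.$$

Finally, call this uniform bound $\epsilon$ and let $\hat x$ solve (1.1). For every $\mathbb P\in\mathcal U$ and $x\in\mathcal X$,
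$$\mathbb E_{\mathbb P}f(\hat x,\xi)\le\sup_{\mathbb P'\in\mathcal U}\mathbb E_{\mathbb P'}f(x,\xi)\le\mathbb E_{\mathbb P}f(x,\xi)+2\epsilon.$$
This is the regret bound. ∎
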